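# Sharp Convergence Guarantees for Envelope Q-Learning with Resampled Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem of Yang, Sun and Narasimhan (2019) for envelope Q-learning concerns an exact operator that visits a continuum of preferences at every step. We extend it to sampled transitions, arbitrary step sizes, and finite minibatches of preferences that change at every step, and we determine what the resampling costs. Let $H=1/(1-\gamma)$, let the step size be $\alpha$, and let each minibatch cover the preference simplex to within $\delta$. For any fixed number $m\ge3$ of objectives, the worst-case loss is
$$\Theta\big(\min\{H,\;H^{3/2}\delta/\sqrt\alpha\}\big).$$
The standard point-based analysis gives $H^2\delta/\alpha$. As a consequence, tabular envelope Q-learning with Robbins–Monro step sizes converges almost surely when $\delta_k^2=o(\alpha_k)$, and its value vectors converge at almost every preference. For unit step size and minibatches of $N$ draws from any distribution, the expected loss is $\tilde O(H^2N^{-2/(m-1)})$, which is tight up to logarithms. None of these loss bounds depends on the number of states or actions.

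## 1 Introduction

In multi-objective reinforcement learning (MORL), an agent receives a vector of rewards and learns only later how its components are weighted [2]. A delivery robot, for example, may be asked to favor speed on one day and battery life on the next. Envelope Q-learning, due to Yang, Sun and Narasimhan [1], prepares for all such *preferences* together: each preference may bootstrap from the best value vector found under any other. Their main theorem says that iterating the envelope operator gives the optimal utility for every preference.

That operator maximizes over all preferences and uses exact expectations. The learning algorithm instead draws a new finite minibatch of preferences at each update and takes a small step toward a sampled target. Existing theory approaches this difference in two ways. One line of work controls the error from sampled transitions but plans over all preferences [6, 7]. The other, point-based value iteration, keeps finitely many vectors and adds up the losses of the individual steps [8]. Every such loss has the same sign, so there is no visible cancellation to exploit.

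We show that these losses nevertheless add *in squares*. The proof has two parts:

1. A whole run can be encoded as a decreasing chain of convex functions in which consecutive members agree on a minibatch.
2. A martingale that moves from each minibatch to the next bounds how far such a chain can fall.

The resulting bound holds on every sample path and contains the convergence theorem of [1] as its exact case. We also treat random minibatches, and we construct two domains that give the lower bounds.

## 2 Background

A multi-objective Markov decision process (MOMDP) has finite state and action sets $\mathcal S$ and $\mathcal A$, a transition kernel $P$, a discount factor $\gamma\in(0,1)$, and rewards $r(s,a)\in[-1,1]^m$ with $m\ge2$. We write $H=1/(1-\gamma)$. Preferences lie in the probability simplex $\Omega\subset\mathbb R^m$, and the *utility* of a vector $v$ under $\omega$ is $\omega^\top v$.

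A multi-objective Q-function is a bounded map $Q:\mathcal S\times\mathcal A\times\Omega\to\mathbb R^m$. Let $Q^*(s,a,\omega)$ be an expected return of largest utility from $(s,a)$, and put $q^*(s,a,\omega)=\omega^\top Q^*(s,a,\omega)$. As in [1], error is measured by the pseudo-metric
$$d(Q,Q')=\sup_{s,a,\omega}\big|\omega^\top\big(Q(s,a,\omega)-Q'(s,a,\omega)\big)\big|.$$

The Euclidean norm is $|\cdot|$. A finite set $W\subset\Omega$ is a *$\delta$-net* if every point of $\Omega$ is within distance $\delta$ of $W$. The symbol $c_m$ denotes a positive constant depending only on $m$.

### 2.1 Related Work

**Exact multi-objective backups.** Convergence of exact backups of convex sets of returns goes back to Barrett and Narayanan [3]. Brantley et al. [4] prove a contraction for successor feature sets, and Feinstein et al. [5] study the fixed points of a set-valued Bellman operator.

**Sampled transitions.** Zhou et al. [6] bound the sample complexity of envelope value iteration on an empirical model. Wang [7] determines the minimax sample complexity of serving all preferences, up to logarithms. Neither analyzes resampled preferences or model-free updates.

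**Finitely many preferences.** The closest earlier result is the $O(H^2\delta)$ bound of Pineau et al. [8] for point-based value iteration. Its argument applies to MOMDPs and to changing nets. Brantley et al. [4] use point-based backups along fixed directions. Solving a *fixed* $\delta$-net of preferences gives loss $O(H\delta)$, as in generalized policy improvement [9, 10].

Our results differ from these in three respects. (1) They cover changing minibatches and stochastic updates together. (2) They improve the point-based bound in the horizon and the step size, and for random minibatches in the exponent of $N$. (3) They come with lower bounds.

**Borrowed tools.** Splitting a point into a mean-preserving mixture of grid points is used in grid methods for POMDPs [11] and in dual quantization [12]. Theorem 3 uses Minty's map, which sends a point to itself plus a subgradient [13], in the way it is used to approximate convex bodies and functions [14, 15]. Our lower-bound rewards are versions of Brier's quadratic score.

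## 3 Envelope Value Updates with Resampled Preferences

**Bellman operators.** For $W\subseteq\Omega$, define two filters
$$(\mathcal E_WQ)(s,a,\omega)=\arg_Q\max_{w\in W}\omega^\top Q(s,a,w),\qquad
(\mathcal H_WQ)(s,\omega)=\arg_Q\max_{a\in\mathcal A,\,w\in W}\omega^\top Q(s,a,w).$$
Here $\arg_Q$ returns the maximizing vector. For finite $W$, ties are broken lexicographically, using fixed orderings of $\mathcal A$ and $W$. The operator of [1] is
$$(\mathcal TQ)(s,a,\omega)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}(\mathcal H_\Omega Q)(s',\omega).$$

Theorem 3 of [1] concludes that $d(\mathcal T^nQ,Q^*)\to0$. It relies on Theorem 2 there, which asserts that $\mathcal T$ contracts $d$. We cannot build on that assertion.

**Proposition 1 (No Contraction in $d$).** *There are an MOMDP and $Q,Q'$ with $d(Q,Q')=0$ and $d(\mathcal TQ,\mathcal TQ')=\gamma$.*

*Proof.* Take one state, one action, $m=2$ and $r=0$. Let $Q'=0$ and $Q(\omega)=(\omega_2,-\omega_1)$. Then $\omega^\top Q(\omega)=0$, whereas $\omega^\top(\mathcal TQ)(\omega)=\gamma\max_w(\omega_1w_2-\omega_2w_1)=\gamma\omega_1$. ∎

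The convergence statement itself is true, and Theorem 2(a) below contains it.

**Learning algorithm.** Step $k$ uses a minibatch $W_k$, step sizes $\alpha_k(s,a)\in[0,1]$, and a kernel $P_k$. The kernel may be $P$, a replay-buffer estimate, or a point mass at an observed next state. The update is
$$Q_k(s,a,\omega)=\big(1-\alpha_k(s,a)\big)(\mathcal E_{W_k}Q_{k-1})(s,a,\omega)+\alpha_k(s,a)\Big[r(s,a)+\gamma\,\mathbb E_{s'\sim P_k(\cdot|s,a)}(\mathcal H_{W_k}Q_{k-1})(s',\omega)\Big].\tag{1}$$

Only the values of $Q_{k-1}$ on $W_k$ are needed, so the algorithm stores $|W_k|$ vectors per state–action pair. It is a tabular counterpart of Algorithm 1 of [1]. There a neural network carries values over to new preferences, and here the envelope does so. We also admit $W_k=\Omega$ as a $0$-net, assuming as in [1] that the maxima are attained.

**The scalar reference.** We compare (1) with a learner that keeps a separate Q-table for *every* preference and sees the same data. Put
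$$(T_kq)(s,a,\omega)=\big(1-\alpha_k(s,a)\big)q(s,a,\omega)+\alpha_k(s,a)\Big[\omega^\top r(s,a)+\gamma\,\mathbb E_{s'\sim P_k(\cdot|s,a)}\max_{a'}q(s',a',\omega)\Big].$$
Let $\bar q_0(s,a,\omega)=\max_{w\in W_1}\omega^\top Q_0(s,a,w)$ and $\bar q_k=T_k\bar q_{k-1}$. The *resampling loss* is
$$\Delta_n(s,a,\omega)=\bar q_n(s,a,\omega)-\omega^\top Q_n(s,a,\omega).$$
For a given final step $n$, write
$$B=\max\{H,\ \sup\|Q_0\|_\infty\},\qquad \alpha_k=\min_{s,a}\alpha_k(s,a),\qquad \Pi_k=\prod_{i=k+1}^n\Big(1-\frac{\alpha_i}H\Big).$$

We now state the main result. All remaining proofs are in the supplementary material.

**Theorem 1 (Resampling Losses Add in Squares).** *Let each $W_k$ be a $\delta_k$-net. For all kernels $P_k$, all step sizes, all bounded $Q_0$, and all $n\ge1$, $s$, $a$, $\omega$,*
$$0\le\Delta_n(s,a,\omega)\le64\,mB\Big(\sum_{k=2}^n\Pi_k\,\delta_k^2\Big)^{1/2}.$$
*In particular, if $\delta_k^2\le\lambda\alpha_k$ for all $k$, then $\Delta_n\le64\,mB\sqrt{\lambda H}$.*

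The statement is deterministic, so an adversary who sees the data may choose the minibatches. Any guarantee for scalar Q-learning passes to (1) with this additive term. By comparison, adding one-step losses as in [8] gives $2\sqrt mB\sum_k\Pi_k\delta_k$.

**Theorem 2 (Convergence of Envelope Q-Learning).** *Let each $W_k$ be a $\delta_k$-net.*

*(a) If $P_k=P$, $\alpha_k(s,a)=1$ and $\delta_k\le\delta$, then*
$$d(Q_n,Q^*)\le2B\gamma^n+64\,mB\sqrt H\,\delta.$$

*(b) Let $P_k(\cdot|s,a)$ be a point mass at a fresh draw from $P(\cdot|s,a)$, with $W_k$ and $\alpha_k(\cdot,\cdot)$ chosen before the draws of step $k$. Suppose that almost surely $\sum_k\alpha_k(s,a)=\infty$ and $\sum_k\alpha_k(s,a)^2<\infty$ for all $(s,a)$. Suppose also that one of the following holds:*

- *(i) all pairs share the step size $\alpha_k$, and $\delta_k^2=o(\alpha_k)$;*
- *(ii) $\sum_k\delta_k^2<\infty$.*

*Then, almost surely, $d(Q_n,Q^*)\to0$, and $Q_n(s,a,\omega)\to Q^*(s,a,\omega)$ in $\mathbb R^m$ for all $(s,a)$ and Lebesgue-almost every $\omega$.*

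With $\delta=0$, part (a) is the convergence theorem of [1]. Case (ii) allows asynchronous updates along a single trajectory. The last assertion is about the trade-offs between objectives that the agent predicts, and so goes beyond convergence of utilities.

In [1], minibatches are drawn from a distribution $\mathcal D_\omega$ and need not cover $\Omega$. If the test preference comes from the same distribution, no covering assumption is required.

**Theorem 3 (Distribution-Free Rate).** *Fix the kernels $P_k$ and the step sizes. Let each $W_k$ consist of $N_k$ draws from an arbitrary distribution $\mathcal D_\omega$ on $\Omega$, and let $\omega\sim\mathcal D_\omega$, with all draws independent. Put $D=\max\{2,m-1\}$. For all $(s,a)$ and $1\le j\le n$,*
$$\mathbb E\,\Delta_n(s,a,\omega)\le2B\,\Pi_j+16\sqrt m\,B\sum_{k=j+1}^nN_k^{-2/D}.$$
*If $P_k=P$, $\alpha_k(s,a)=1$ and $N_k=N\ge2$, then*
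$$\mathbb E\,\big|\omega^\top(Q_n-Q^*)(s,a,\omega)\big|\le2B\gamma^n+18\sqrt m\,B\,\lceil H\ln N\rceil\,N^{-2/D}.$$

By conditioning, the first bound also covers transitions sampled independently of the preferences. A set of $N$ points cannot be a net finer than order $N^{-1/(m-1)}$. For $m\ge3$, Theorem 3 therefore doubles the exponent that a bound linear in $\delta$ can give.

**Policy adaptation.** In the setting of Theorem 2(a), an agent that keeps its earlier tables can realize the predicted utility. At each new state it applies the filter under its current preference, plays the maximizing action, adopts the maximizing $w$ as its preference, and moves to the preceding table. After $n$ steps it acts arbitrarily. Unrolling (1) shows that its expected return is within $2B\gamma^n$ of $Q_n(s,a,\omega)$ in each coordinate. Its utility is thus within $4B\gamma^n+64mB\sqrt H\delta$ of $q^*(s,a,\omega)$.

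## 4 Worst-Case Domains

**Domains.** We test the bounds on two deterministic domains. In both, the agent starts at $Q_0=Q^*$, so all of its error comes from resampling.

1. **Moving front.** There is one state, and each action is best for the preferences near it. The minibatches erase the stored vectors layer by layer, starting at a vertex of $\Omega$.
2. **Corridor.** The agent may leave a corridor at any point, and earlier exits pay slightly less. The value of a distant exit reaches the entrance only if its preference is drawn many times in a row.

**Theorem 4 (Theorem 1 Is Sharp).** *Let $m\ge3$, $\gamma\ge1/2$ and $\lambda>0$. Let all pairs share step sizes $\alpha_k\in(0,1]$ with $\alpha_k/2\le\alpha_{k+1}\le\alpha_k$. Let $n$ satisfy $\alpha_2+\dots+\alpha_n\ge H$. There are a one-state MOMDP and $\sqrt{\lambda\alpha_k}$-nets $W_k$ such that, from $Q_0=Q^*$, both $\sup\Delta_n$ and $d(Q_n,Q^*)$ are at least*
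$$c_mH\min\{1,\sqrt{\lambda H}\}.$$

For example, take $\alpha_k=k^{-p}$ with $0\le p\le1$, and $\delta_k=k^{-b}$. Theorems 1 and 4 show that the resampling loss tends to zero, uniformly over MOMDPs, nets and initializations bounded by $H$, **if and only if $b>p/2$**.

**Theorem 5 (Theorem 3 Is Nearly Sharp).** *Let $\gamma\ge1/2$, $\alpha_k(s,a)=1$ and $N_k=N\ge2$. There are a deterministic MOMDP, a pair $(s_0,a_0)$ and a distribution $\mathcal D_\omega$ such that, with $P_k=P$ and $Q_0=Q^*$, for every $n\ge\lceil H\rceil+2$,*
$$\mathbb E\,\omega^\top(Q^*-Q_n)(s_0,a_0,\omega)\ge c_mH\min\Big\{1,\ \frac{HN^{-2/(m-1)}}{\ln(NH)}\Big\}.$$

**Comparison.** The table gives the order of the long-run loss for fixed $m\ge3$, $\gamma\ge1/2$ and $B=H$. Each entry is capped at order $H$.

| Minibatches | Argument of [8] | Our upper bound | Our lower bound |
|---|---|---|---|
| $\delta$-nets, step size $1$ | $H^2\delta$ | $H^{3/2}\delta$ | $H^{3/2}\delta$ |
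| $\delta$-nets, step size $\alpha$ | $H^2\delta/\alpha$ | $H^{3/2}\delta/\sqrt\alpha$ | $H^{3/2}\delta/\sqrt\alpha$ |
| $N$ random draws, step size $1$, mean loss | at best $H^2N^{-\frac1{m-1}}$ | $H^2N^{-\frac2{m-1}}\ln N$ | $H^2N^{-\frac2{m-1}}/\ln(NH)$ |

If the same $\delta$-net is used at every step, Lemma 1 below gives $\Delta_n=0$ on the net, and hence $\Delta_n\le2\sqrt mB\delta$ everywhere. Changing the minibatch can thus cost a further factor of order $\sqrt{H/\alpha}$, and no more. In particular, lowering the learning rate can increase the error.

## 5 Conclusion

We have extended the convergence theorem for envelope updates to a stochastic algorithm with finite, changing minibatches. For three or more objectives we have found the exact order of its worst-case loss in the horizon, the step size and the covering radius.

The results are tabular and make no claim about neural networks. We have not optimized the dependence on $m$ or shown sharpness for $m=2$. The MOMDP in Theorem 4 depends on the schedule and on $n$, so a particular finite MOMDP may converge under weaker conditions than those of Theorem 2. For random minibatches, our bounds match only for unit step size and up to logarithms.

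## References

[1] R. Yang, X. Sun, K. Narasimhan. A generalized algorithm for multi-objective reinforcement learning and policy adaptation. NeurIPS, 2019.

[2] D. Roijers, P. Vamplew, S. Whiteson, R. Dazeley. A survey of multi-objective sequential decision-making. JAIR 48, 2013.

[3] L. Barrett, S. Narayanan. Learning all optimal policies with multiple criteria. ICML, 2008.

[4] K. Brantley, S. Mehri, G. Gordon. Successor feature sets: generalizing successor representations across policies. AAAI, 2021.

[5] Z. Feinstein, G. Kováčová, A. Neufeld, B. Rudloff. Multi-objective Markov decision process: set-valued Bellman's principle and fixed point perspective. arXiv:2611.12663, 2026.

[6] D. Zhou, J. Chen, Q. Gu. Provable multi-objective reinforcement learning with generative models. arXiv:2011.10134, 2020.

[7] Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.

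[8] J. Pineau, G. Gordon, S. Thrun. Point-based value iteration: an anytime algorithm for POMDPs. IJCAI, 2003.

[9] A. Barreto et al. Successor features for transfer in reinforcement learning. NeurIPS, 2017.

[10] L. Alegre et al. Sample-efficient multi-objective learning via generalized policy improvement prioritization. AAMAS, 2023.

[11] W. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. Operations Research 39, 1991.

[12] G. Pagès, B. Wilbertz. Intrinsic stationarity for vector quantization: foundation of dual quantization. SIAM J. Numer. Anal. 50, 2012.

[13] G. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 1962.

[14] R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10, 1974.

[15] G. Balázs, A. György, C. Szepesvári. Near-optimal max-affine estimators for convex regression. AISTATS, 2015.

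[16] C. Watkins, P. Dayan. Q-learning. Machine Learning 8, 1992.

[17] D. Bertsekas, J. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

---

# Supplementary Material

## A Theoretical Framework for Resampled Envelope Updates

### A.1 From a Run to a Chain of Convex Functions

Let $\mathcal C$ be the class of functions on $\Omega$ of the form $\omega\mapsto\sup_{v\in K}\omega^\top v$ with $\emptyset\ne K\subseteq[-B,B]^m$. Its members are convex, bounded by $B$ in absolute value, and $B$-Lipschitz for the $\ell_1$ norm. A scalar table $q$ is in $\mathcal C$ if every $q(s,a,\cdot)$ is.

Since $1+\gamma B\le B$, every $Q_k$ takes values in $[-B,B]^m$. For the same reason $T_k$ preserves $\mathcal C$: maxima correspond to unions of the sets $K$, and nonnegative combinations correspond to Minkowski combinations. Also, $T_k$ is monotone, acts on each $\omega$ separately, and has Lipschitz constant $1-\alpha_k/H$ in the supremum norm.

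Write $T_{i\to j}=T_j\cdots T_{i+1}$, with $T_{j\to j}$ the identity. Define
$$g_k(s,a,\omega)=\omega^\top Q_k(s,a,\omega),\qquad h_k(s,a,\omega)=\max_{w\in W_{k+1}}\omega^\top Q_k(s,a,w).$$

**Lemma 1 (Chain Representation).** *For $k\ge1$ we have $g_k=T_kh_{k-1}\in\mathcal C$, and*
$$x^\top Q_k(s,a,w)\le g_k(s,a,x)\qquad\text{for all }x,w\in\Omega.\tag{2}$$
*Fix $(s,a)$ and $n$, and put $u_k=(T_{k\to n}g_k)(s,a,\cdot)$ for $1\le k\le n$. Then $u_k\in\mathcal C$ and $u_1-u_n=\Delta_n(s,a,\cdot)$. For $2\le k\le n$, we have $u_{k-1}\ge u_k$ on $\Omega$, with equality on $W_k$.*

*Proof.* Taking the inner product of (1) with $\omega$ gives $g_k=T_kh_{k-1}$, and $h_{k-1}\in\mathcal C$. The vectors that the filters select for $w$ are also candidates for $x$, which gives (2). Since $h_0=\bar q_0$, we have $g_1=\bar q_1$. Hence $u_1=\bar q_n(s,a,\cdot)$, while $u_n=g_n(s,a,\cdot)$.

For $k\ge2$, inequality (2) shows that $h_{k-1}\le g_{k-1}$, with equality on $W_k$. Apply $T_{k-1\to n}$ to both tables. This map is monotone and acts on each $\omega$ separately. At $(s,a)$ it sends $h_{k-1}$ to $u_k$ and $g_{k-1}$ to $u_{k-1}$. ∎

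### A.2 How Far a Chain Can Fall

**Lemma 2 (Square-Root Law).** *Let $u_0,\dots,u_L\in\mathcal C$. Suppose that $u_{k-1}=u_k$ on a $\delta_k$-net $W_k$ for each $1\le k\le L$. Put $\sigma^2=\sum_k\delta_k^2$. Then $u_0-u_L\le32\,mB\sigma$ on $\Omega$.*

*Proof.* The claim is clear if $\sigma=0$. If $4m\sigma>1$, it follows from $|u_k|\le B$. So assume $0<4m\sigma\le1$, and let
$$G=\max_{0\le j\le L}\ \sup_\Omega\,(u_j-u_L)\in[0,2B].$$

*Step 1: splitting.* Suppose every coordinate of $x\in\Omega$ is at least $\sigma$. We claim that $x$ is a convex combination of points of $W_k$ within distance $2\delta_k$ of $x$.

Let $v$ be a unit vector whose coordinates sum to zero. Then $x+\delta_kv\in\Omega$, so some $w\in W_k$ satisfies $|w-x-\delta_kv|\le\delta_k$. This $w$ has $|w-x|\le2\delta_k$ and $v^\top(w-x)\ge0$. Hence no hyperplane in the affine hull of $\Omega$ strictly separates $x$ from the nearby points of $W_k$. This proves the claim.

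*Step 2: a martingale on the minibatches.* Fix $j$ and $\omega\in\Omega$. Put $x=(1-4m\sigma)\omega+4\sigma\mathbf 1\in\Omega$. Its coordinates are at least $4\sigma$, and $\|x-\omega\|_1\le8m\sigma$.

Start from $X_j=x$. Let $\tau$ be the first $k\ge j$ such that $k=L$ or some coordinate of $X_k$ is below $\sigma$. For $k<\tau$, use Step 1 to draw $X_{k+1}\in W_{k+1}$ with conditional mean $X_k$ and $|X_{k+1}-X_k|\le2\delta_{k+1}$.

Martingale increments are orthogonal, so $\mathbb E|X_\tau-x|^2\le4\sigma^2$. On $\{\tau<L\}$ we have $|X_\tau-x|>3\sigma$. Therefore $\Pr(\tau<L)\le4/9$.

*Step 3: moving down the chain.* For $k<\tau$, convexity and the agreement on $W_{k+1}$ give
$$u_k(X_k)\le\mathbb E[u_k(X_{k+1})\mid X_j,\dots,X_k]=\mathbb E[u_{k+1}(X_{k+1})\mid X_j,\dots,X_k].$$
It follows that
$$u_j(x)\le\mathbb E\,u_\tau(X_\tau)\le\mathbb E\,u_L(X_\tau)+\tfrac49G\le u_L(x)+2\sqrt m\,B\sigma+\tfrac49G.$$
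Replacing $x$ by $\omega$ changes $u_j-u_L$ by at most $16mB\sigma$. Taking the supremum over $j$ and $\omega$ gives $\frac59G\le(16m+2\sqrt m)B\sigma$. Since $m\ge2$, we get $G\le\frac95(16+\sqrt2)\,mB\sigma\le32\,mB\sigma$. ∎

### A.3 Proof of Theorem 1

Lemma 1 gives $\Delta_n\ge0$. Applying Lemma 1 with final step $j$, and then Lemma 2, gives
$$0\le T_{i\to j}g_i-g_j\le32\,mB\Big(\sum_{k=i+1}^j\delta_k^2\Big)^{1/2}\qquad(1\le i\le j).\tag{3}$$

The numbers $\Pi_k$ lie in $(0,1]$ and are nondecreasing in $k$. So the sets $I_\ell=\{2\le k\le n:2^{-\ell-1}<\Pi_k\le2^{-\ell}\}$, for $\ell\ge0$, split $\{2,\dots,n\}$ into intervals. Put $v_\ell=\sum_{k\in I_\ell}\Pi_k\delta_k^2$.

Telescope $\Delta_n=T_{1\to n}g_1-g_n$ over these intervals. A nonempty interval $I_\ell=\{i+1,\dots,j\}$ contributes $T_{j\to n}(T_{i\to j}g_i)-T_{j\to n}g_j$. The map $T_{j\to n}$ has Lipschitz constant $\Pi_j\le2^{-\ell}$. By (3), the contribution is at most $32mB\,2^{-\ell}(2^{\ell+1}v_\ell)^{1/2}$. The Cauchy–Schwarz inequality now gives
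$$\Delta_n\le32\,mB\Big(\sum_{\ell\ge0}2^{1-\ell}\Big)^{1/2}\Big(\sum_\ell v_\ell\Big)^{1/2}=64\,mB\Big(\sum_{k=2}^n\Pi_k\delta_k^2\Big)^{1/2}.$$

Finally, $\alpha_k\Pi_k=H(\Pi_k-\Pi_{k-1})$, so $\sum_k\alpha_k\Pi_k\le H$. This gives the last assertion. ∎

### A.4 Proof of Theorem 2

(a) Here $\bar q_n$ is value iteration, so $|\bar q_n-q^*|\le2B\gamma^n$. Apply Theorem 1 with $\lambda=\delta^2$.

(b) We use the convergence theorem for scalar Q-learning [16; 17, Chapters 4 and 5]. It says the following. In a finite discounted MDP, let the step sizes lie in $[0,1]$, be chosen from the past, and satisfy the two summability conditions in (b). Then Q-learning with fresh next-state draws converges almost surely to the optimal Q-function, from any initial table.

Apply this to the run started from $g_j$ at time $j$, for each $j\ge1$ and each $\omega$ in a countable dense subset of $\Omega$. All the tables involved are $B$-Lipschitz in $\omega$. Hence, almost surely, $T_{j\to n}g_j\to q^*$ uniformly as $n\to\infty$, for every $j$. The case $j=1$ says that $\bar q_n\to q^*$ uniformly.

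In case (i), fix $\lambda>0$ and choose $j$ with $\delta_k^2\le\lambda\alpha_k$ for all $k>j$. Since $\sum_k\alpha_k=\infty$, each $\Pi_k$ with $k\le j$ tends to zero as $n\to\infty$. So $\limsup_n\sum_k\Pi_k\delta_k^2\le\lambda H$. As $\lambda$ was arbitrary, Theorem 1 gives $\sup\Delta_n\to0$.

In case (ii), inequality (3) gives $\limsup_nd(Q_n,Q^*)\le32mB(\sum_{k>j}\delta_k^2)^{1/2}$ for every $j$. Let $j\to\infty$.

In both cases $g_n\to q^*$ uniformly, which means $d(Q_n,Q^*)\to0$.

For the vectors, let $v$ be a limit point of the bounded sequence $Q_n(s,a,\omega)$. By (2), $x^\top v\le q^*(s,a,x)$ for all $x\in\Omega$, with equality at $x=\omega$. The vector $Q^*(s,a,\omega)$ has the same property. The convex function $q^*(s,a,\cdot)$ is differentiable at almost every relative interior point, and at such a point it has a unique supporting affine function. An affine function $x\mapsto x^\top v$ on $\Omega$ determines $v$. Hence $v=Q^*(s,a,\omega)$. ∎

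### A.5 Proof of Theorem 3

Take the chain $u_k$ of Lemma 1. Since $T_{j\to n}$ has Lipschitz constant $\Pi_j$, we have $u_1-u_j\le2B\Pi_j$. For the first bound it remains to prove
$$\mathbb E[u_{k-1}(\omega)-u_k(\omega)]\le16\sqrt m\,B\,N_k^{-2/D}\qquad(2\le k\le n).\tag{4}$$
Fix $k$ and condition on $W_1,\dots,W_{k-1}$.

*Step 1: supporting vectors that do not depend on $W_k$.* For $w\in\Omega$, put $U^w_{k-1}=Q_{k-1}(\cdot,\cdot,w)$. For $k\le i\le n$, define at every state–action pair
$$U_i^w(s,a)=\big(1-\alpha_i(s,a)\big)U^w_{i-1}(s,a)+\alpha_i(s,a)\Big[r(s,a)+\gamma\,\mathbb E_{s'\sim P_i(\cdot|s,a)}U^w_{i-1}(s',a')\Big],$$
where $a'$ is the first maximizer of $w^\top U^w_{i-1}(s',\cdot)$. Let $U(w)\in[-B,B]^m$ be the entry of $U_n^w$ at the pair under study.

For every $x\in\Omega$ we have $x^\top U_i^w\le T_i(x^\top U^w_{i-1})$, where $T_i$ acts at preference $x$. Equality holds when $x=w$. Initially $x^\top U^w_{k-1}\le g_{k-1}(\cdot,\cdot,x)$ by (2), again with equality when $x=w$. If $w\in W_k$, then also $x^\top U^w_{k-1}\le h_{k-1}(\cdot,\cdot,x)$. By monotonicity,
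$$w^\top U(w)=u_{k-1}(w),\qquad x^\top U(w)\le u_{k-1}(x),\qquad x^\top U(w)\le u_k(x)\ \text{ if }w\in W_k.$$
Hence, for every $w\in W_k$,
$$u_{k-1}(\omega)-u_k(\omega)\le\omega^\top\big(U(\omega)-U(w)\big)\le(\omega-w)^\top\big(U(\omega)-U(w)\big).$$

*Step 2: packing.* Let $z(w)$ be the orthogonal projection of $w+U(w)/(B\sqrt m)$ onto the subspace of vectors whose coordinates sum to zero. Then $|z(w)|\le2$, and we regard $z(w)$ as a point of $\mathbb R^D$. The vector $\omega-w$ lies in this subspace, and $\langle p,p'\rangle\le|p+p'|^2/4$ for all $p,p'$. So Step 1 gives
$$u_{k-1}(\omega)-u_k(\omega)\le B\sqrt m\,\rho_0^2,\qquad\rho_0=\tfrac12\min_{w\in W_k}|z(\omega)-z(w)|.$$

The images of $\omega$ and of the $N_k$ draws are $N_k+1$ independent, identically distributed points. Let $\rho_i\le2$ be half the distance from point $i$ to its nearest neighbor, with $i=0$ standing for $\omega$. The open balls with these centers and radii are disjoint and lie in a ball of radius $4$. Hence $\sum_i\rho_i^D\le4^D$, and by symmetry $\mathbb E\rho_0^D\le4^D/(N_k+1)$. Since $D\ge2$, Jensen's inequality gives (4).

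For the second bound, use $|\bar q_n-q^*|\le2B\gamma^n$ and take $j=\max\{1,n-\lceil H\ln N\rceil\}$. If $j=1$, then $u_1-u_j=0$. Otherwise $2B\Pi_j\le2B/N\le2BN^{-2/D}$. Summing (4) over $k>j$ completes the proof. ∎

## B Domain Details

An affine function on $\Omega$ equals $\omega^\top v$, where $v$ lists its values at the vertices. We may therefore specify a reward vector by its utility.

### B.1 Moving Front: Proof of Theorem 4

A finer net is also a coarser one, so we may decrease $\lambda$ and assume $\lambda H\le1$. Put
$$\beta_k=\alpha_k/H\le\tfrac12,\qquad t_*=\theta\sqrt{\lambda H},$$
where $\theta\in(0,1]$ depends only on $m$ and is chosen below.

**Coordinates.** Identify the affine hull of $\Omega$ isometrically with $\mathbb R^{m-2}\times\mathbb R$. Put one vertex at the origin, and let the last axis pass through the center of the opposite facet. Then
$$\Omega=\big\{(x,y):0\le y\le\sqrt{m/(m-1)},\ x\in y\Sigma\big\},$$
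where $\Sigma$ is a simplex inside the unit ball of $\mathbb R^{m-2}$ with $0$ in its interior. We call $y$ the *height*. Raising a point of $\Omega$ vertically to any height at most $1$ keeps it in $\Omega$. All norms in this subsection refer to these coordinates. In particular, $|\omega|\le\sqrt2$ and $|(x,y)|\le\sqrt2\,y$ on $\Omega$.

**Minibatches.** The front at step $k$ has height $t_k\ge0$, where
$$t_1=0,\qquad t_k^2=t_*^2\min\{1,\beta_2+\dots+\beta_k\}.$$
By hypothesis, $t_n=t_*$.

Let $\rho_k$ be the number of the form $3^i$, $i\in\mathbb Z$, with $3t_*\sqrt{\beta_k}\le\rho_k<9t_*\sqrt{\beta_k}$. This sequence is nonincreasing. Put $e_1=0$ and $e_k=(-1)^k$ for $k\ge2$, and let
$$Z_k=\{x\in\rho_k\mathbb Z^{m-2}:x_1/\rho_k\equiv e_k\pmod 3\}.$$
The sets $Z_k$ and $Z_{k+1}$ lie in $\rho_{k+1}\mathbb Z^{m-2}$ and are disjoint. Indeed, the residues differ if $\rho_k=\rho_{k+1}$, and otherwise $Z_k\subset3\rho_{k+1}\mathbb Z^{m-2}$ while $e_{k+1}\ne0$. Hence
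$$\operatorname{dist}(Z_k,Z_{k+1})^2\ge\rho_{k+1}^2\ge9\beta_{k+1}t_*^2.\tag{5}$$

Define the $k$-th layer and the points behind it by
$$S_k=\Omega\cap(Z_k\times\{t_k\}),\qquad R_k=\{(x,y)\in\Omega:x\in Z_k,\ y\in\rho_k\mathbb Z,\ y<t_k\}.$$
Thus $S_1=\{0\}$ and $R_1=\emptyset$. Let $F$ be a finite subset of $\Omega\cap\{y\ge t_*\}$ that covers this region to within $\rho_n$. Set
$$W_k=R_k\cup S_k\cup S_{k+1}\cup\dots\cup S_n\cup F.$$

**These sets are nets.** Choose $C$, depending only on $m$, so that $C\Sigma$ contains a ball of radius $2\sqrt m$. Every translate of $C\rho_i\Sigma$ then meets $Z_i$. If $y\ge C\rho_i$ and $x\in y\Sigma$, the translate $(1-C\rho_i/y)x+C\rho_i\Sigma$ lies in $y\Sigma$. So $x$ is within $2C\rho_i$ of $Z_i\cap y\Sigma$.

The heights used by $R_k,S_k,\dots,S_n$ run from $0$ to $t_*$ with gaps at most $\rho_k$, because $t_{i+1}-t_i\le t_*\sqrt{\beta_{i+1}}$. Take $(x,y)\in\Omega$ with $y<t_*$.

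- If $y+C\rho_k\ge t_*$, the point is within $(C+1)\rho_k$ of $F$.
- Otherwise, raise it to the first of these heights that is at least $y+C\rho_k$, and move horizontally by at most $2C\rho_k$ to reach $W_k$.

So $W_k$ is a $(3C+1)\rho_k$-net. Since $\rho_k<9\theta\sqrt{\lambda\alpha_k}$, the choice $\theta=1/(27C+9)$ makes it a $\sqrt{\lambda\alpha_k}$-net.

**The MOMDP.** There is one state. The actions are the points $(x,y)$ of $\bigcup_{k\le n}(R_k\cup S_k)$, together with their lifts $(x,t_*)$. The reward of action $a$ has utility
$$\frac{|\omega|^2-|\omega-a|^2}{6t_*}=\frac{2\langle a,\omega\rangle-|a|^2}{6t_*}.$$
This lies in $[-1,1]$, because $|a|\le\sqrt2\,t_*$ and $t_*\le1$.

Let $a_\omega$ be the first action nearest to $\omega$, and let $[a]$ be the point mass at $a$. For a distribution $\nu$ on actions, write $r(\nu)$ for its mean reward. Call $\mathbb E_{a\sim\nu}|\omega-a|^2$ its *cost at $\omega$*. Maximizing utility is the same as minimizing cost.

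We have $Q^*(a,\omega)=r(a)+\gamma H\,r(a_\omega)$. Substituting in (1) shows by induction that $Q_k(a,\omega)=r(a)+\gamma H\,r(\nu_k^\omega)$, where
$$\nu_0^\omega=[a_\omega],\qquad\nu_k^\omega=(1-\beta_k)\,\nu_{k-1}^w+\beta_k[a_\omega],\tag{6}$$
and $w$ is the first element of $W_k$ for which $\nu^w_{k-1}$ has least cost at $\omega$. We say that $w\in W_k$ *offers* $\nu^w_{k-1}$ at step $k$.

**Claim.** *At each step $1\le k\le n$:*

1. *each $w\in S_k\cup\dots\cup S_n$ offers $[w]$;*
2. *each $w\in F$ offers a distribution supported at height $t_*$;*
3. *each $w=(x,y)\in R_k$ offers $(1-\beta_{k-1})[(x,t_k)]+\beta_{k-1}[w]$.*

*Proof.* A point $w$ in part 1 or 2 belongs to all of $W_1,\dots,W_k$. Its initial distribution has the least possible cost at $w$. By (6), this remains true as long as $w$ stays in the minibatch. So its offer is supported on the actions nearest to $w$. In part 1 the only such action is $w$. In part 2 all such actions have height $t_*$, since lifting a lower action brings it strictly closer to $w$.

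Part 3 is vacuous for $k=1$. Assume it for some $k<n$, and take $w=(x,y)\in R_{k+1}$. The point $w^+=(x,t_{k+1})$ lies in $S_{k+1}\subset W_k$. At step $k$ it offers $[w^+]$, whose cost at $w$ is $(t_{k+1}-y)^2$. We show that every different offer costs strictly more.

Offers from $S_{k+1}\cup\dots\cup S_n\cup F$ are supported at heights at least $t_{k+1}$. Among points at those heights, $w^+$ is the unique one nearest to $w$.

Offers from $R_k\cup S_k$ have horizontal coordinate in $Z_k$. They place mass at most $4\beta_{k+1}$ away from height $t_k$, since $\beta_{k-1}\le4\beta_{k+1}$ when $k\ge2$. By (5), their cost at $w$ is at least
$$9\beta_{k+1}t_*^2+(t_k-y)_+^2-4\beta_{k+1}t_*^2.$$
On the other hand, for $0\le y<t_{k+1}$,
$$(t_{k+1}-y)^2\le(t_k-y)_+^2+t_{k+1}^2-t_k^2\le(t_k-y)_+^2+\beta_{k+1}t_*^2.$$

So $w$ selects $[w^+]$. Since $a_w=w$, equation (6) gives part 3 for $k+1$. ∎

**The final error.** At step $n$ we have $t_n=t_*$, so every offer places mass at least $1/2$ at height $t_*$. Consider the preference at the origin. By (6), its distribution after step $n$ places mass at least $1/4$ at that height, and so has cost at least $t_*^2/4$. The optimal cost there is zero, because the origin is an action. Therefore
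$$d(Q_n,Q^*)\ge\gamma H\cdot\frac{t_*^2/4}{6t_*}\ge\frac{Ht_*}{48}=\frac\theta{48}\,H\sqrt{\lambda H}.$$
The origin belongs to $W_1$, so at this preference $\bar q_0=q^*$ and hence $\bar q_n=q^*$. The same lower bound therefore holds for $\sup\Delta_n$. ∎

### B.2 Corridor: Proof of Theorem 5

Choose a set $Z\subset\Omega$ of $2N$ points with pairwise distances at least $\rho=c_mN^{-1/(m-1)}$, for instance from a grid. Let $\mathcal D_\omega$ be uniform on $Z$. Put
$$L=\lceil H\rceil,\qquad J=\lceil\log_2(2N(L+1))\rceil,\qquad\eta=\min\Big\{\frac{\rho^2}{J+1},\frac1L\Big\},\qquad\kappa=\frac H{128}.$$

**The MOMDP.** The only action $a_0$ at $s_0$ leads to $s_1$, and the only action at $s_1$ leads to corridor state $L$. At corridor state $j\in\{0,\dots,L\}$, the agent may exit to an absorbing state $(z,j)$ for any $z\in Z$. If $j\ge1$, it may instead continue to state $j-1$. Actions are duplicated to make all action sets equal.

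Only absorbing states pay rewards. We choose them so that the return from $s_0$ through exit $(z,j)$ has utility
$$\kappa\big(|\omega|^2-|\omega-z|^2-j\eta\big),$$
with norms taken in $\mathbb R^m$. This function is affine in $\omega$ and has absolute value at most $2\kappa$. Every exit is reached by time $L+3$, and $\gamma^{L+3}\ge\gamma^H\gamma^4\ge1/64$. So the required rewards lie in $[-1,1]^m$.

**Tracing a vector.** Since $Q_0=Q^*$, the values of the absorbing states and of the exit actions are exact at all times. For $n\ge L+2$, unrolling (1) shows that $Q_n(s_0,a_0,\omega)$ is the return through a single exit $(z,j)$. For $\omega\in Z$, its utility loss is $\kappa(|\omega-z|^2+j\eta)$.

At each corridor state $i$ with $j\le i\le L$, this vector was selected by some $w_i\in W_{n-L+i}\subseteq Z$. The exit $(w_i,i)$ was a candidate in that selection. Therefore
$$|w_i-z|^2+j\eta\le i\eta.$$
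Since $J\eta<\rho^2$, we have $w_i=z$ whenever $i\le j+J$.

**Two estimates.** If $j\le L-J$, then $z$ belongs to $J+1$ consecutive minibatches among $W_{n-L},\dots,W_n$. A given point of $Z$ lies in a given minibatch with probability at most $1/2$. By a union bound, this event has probability at most $2N(L+1)2^{-J-1}\le1/2$. Thus $\mathbb E\,j\ge(L-J)/2$.

Next, the last step selects among at most $N$ vectors stored at $s_1$, and these do not depend on $\omega$. Since $\omega$ is uniform on $2N$ points, $z\ne\omega$ with probability at least $1/2$. Thus $\mathbb E|\omega-z|^2\ge\rho^2/2\ge J\eta/2$.

Adding the two estimates, the expected loss is at least
$$\frac{\kappa L\eta}2=\frac H{256}\min\Big\{1,\frac{L\rho^2}{J+1}\Big\}.$$
Since $L\ge H$ and $J+1=O(\ln(NH))$, this is the stated bound. ∎
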